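\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\bS}{\mathbb S}
\newcommand{\bA}{\mathbb A}
\newcommand{\bR}{\mathbb R}
\newcommand{\GL}{\mathrm{GL}_n(\mathbb R)}

\begin{document}

\begin{frontmatter}

\title{Realization of minimal, reversible, switch-detectable linear systems from one record of polynomial length: uniqueness up to a finite group under hidden Markov switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

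\begin{abstract}
This paper determines what one noiseless record reveals about a multi-input/multi-output switched linear system (SLS) whose switching sequence is unknown and has no dwell time. The SLS has order $n$ and $\sigma$ discrete states. It is assumed to be minimal as a whole, reversible (no poles at zero), and switch-detectable (no two discrete states share $(C,D)$ or $(B,D)$). The switching sequence is a stationary Markov chain in which every pair of consecutive discrete states has probability at least $\rho>0$. The analysis has four stages. In the first stage, matching of Markov parameters is expressed by paths in a graph of basis transformations. In the second stage, a finite symmetry group $\Gamma$ is attached to the SLS. In the third stage, every false basis transformation is shown to be exposed by a random walk in polynomial expected time. In the fourth stage, this bound is transferred to the Markov chain and made uniform over all competing models. As a result, a record of length polynomial in the dimensions and $1/\rho$ has the following property with high probability. Every switch-detectable SLS of order at most $n$ with at most $\sigma$ discrete states that reproduces its Markov parameters, along any switching sequence, is the true SLS up to renumbering, one common similarity transformation, and factors from $\Gamma$. Each such model has exactly $|\Gamma|$ matching switching sequences. The conclusion about the model also holds for a single input-output trajectory with unknown initial state, provided that the input has a density and is independent of the switching. The individual discrete states need not be minimal, stable, or generic. The results concern uniqueness and record length; no polynomial-time algorithm is claimed.
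\end{abstract}

\end{frontmatter}

\section{Introduction}

Hybrid models describe complicated dynamics by a few linear submodels and a rule for switching among them, and their identification has a large literature \cite{Paoletti,Lauer}. The state-space switched linear system (SLS) is among the hardest of these models to identify. Its continuous state is not measured, the switching sequence is not measured either, and the submodels (discrete states) are of use only after they have been placed in a common basis.

For a linear time-invariant system, realization theory says what the data determine and how many data are needed. A minimal realization of order $n$ is unique up to similarity, and about $2n$ Markov parameters fix it \cite{HoKalman}. This paper gives statements of both kinds for SLSs observed along one unknown random switching sequence.

\subsection{Related work}

When the switching sequence is known, minimal realizations of an SLS are similar \cite{PBS}, and there is a stochastic counterpart of this theory \cite{PetreczkyVidal}. The persistently exciting inputs constructed for reversible SLSs in \cite{PetreczkyBako} run through all switching words of length about $2n$, and so have exponential length. The single-trajectory error bounds in \cite{Racz} also assume observed switching, and they involve the inverse probabilities of words whose length can be about $2n$. The length of a shortest controllable switching sequence was studied in \cite{MasonGirard}.

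For unknown switching, observability and identifiability were examined in \cite{Vidal}, where non-uniqueness of the models was pointed out. The method of \cite{Bako} avoids a dwell time by passing, under an observability hypothesis, to an input-output model whose submodels are indexed by windows of the switching sequence. Identifiability from the probability law of the outputs was established in \cite{Balsells24,Balsells26} for switching models whose output map is at least weakly injective on the continuous state.

The closest work is that of Bencherki, T\"urkay, and Ak\c{c}ay \cite{BTA}. Starting from the linear time-varying (LTV) realization theory of \cite{Shokoohi}, they recover the discrete states, the switching sequence, and a common basis from the doubly indexed Markov parameters of one record. They assume that every discrete state is stable and minimal, that an eigenvalue feature separates the discrete states, that all dwell times exceed $2n$, and that every discrete state is active on a still longer segment. They also impose a switch detectability condition and exclude poles at zero \cite[Assumptions~6.1 and~7.1]{BTA}.

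\subsection{Motivation for realization without dwell time}

A dwell time makes it possible to study one discrete state at a time. When the switching is fast, a segment of length $2n$ with a single active discrete state appears only after a time exponential in $n$. The same is true of any other prescribed word of that length. It is then unclear whether a record of reasonable length determines the model at all, since a false model may choose its own switching sequence among $\sigma^N$ possibilities on a record of length $N$.

We show that the last two conditions of \cite{BTA}, together with minimality of the SLS as a whole, are enough when the switching is a stationary Markov chain with positive transition probabilities. A noiseless record of polynomial length then determines the SLS, among switch-detectable models of no larger size, up to similarity, renumbering, and a finite group $\Gamma$. No longer record reduces this ambiguity. The group is trivial if, for example, the numbers $|\det A_a|$ are distinct. The bound on the length holds for every SLS in the class and does not depend on its entries. We know of no published subexponential bound of this generality for unknown switching.

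The main step is Theorem~\ref{thm:life}. Exponentially many changes of basis can be compatible with a stretch of the data, and in a general automaton of that size a false hypothesis can survive for an exponentially long time. This does not happen here, because changes of basis can be composed.

Several ideas come from other fields. The recurrence arguments are modelled on Kac's lemma \cite{Kac} and on the cover time bound of \cite{AKLLR}. The graph of basis transformations is a partially defined bireversible automaton \cite{GlasnerMozes}, and the two-sided action of $\Gamma$ is a permutational bimodule in the sense of \cite{Nekrashevych}. We also use comparison of Dirichlet forms \cite{Diaconis}, counting of zero patterns \cite{RBG}, and a dimension count in the spirit of \cite{Sontag}.

\subsection{Organization of the paper}

Section~\ref{sec:prob} states the problem. Section~\ref{sec:ltv} shows that random windows are observable and controllable, and introduces the graph of basis transformations. Section~\ref{sec:sym} constructs $\Gamma$. Section~\ref{sec:life} bounds the lifetime of a false basis transformation, and Section~\ref{sec:markov} transfers the bound to Markov switching. The main results are collected in Section~\ref{sec:main}. The examples in Section~\ref{sec:ex} explain the role of the assumptions. Section~\ref{sec:concl} concludes the paper.

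\section{Problem formulation}\label{sec:prob}

We consider the SLS
\begin{equation}\label{sls}
x(k+1)=A_{\varphi(k)}x(k)+B_{\varphi(k)}u(k),\qquad y(k)=C_{\varphi(k)}x(k)+D_{\varphi(k)}u(k)
\end{equation}
for $1\le k\le N$, where $x(k)\in\bR^n$, $u(k)\in\bR^m$, $y(k)\in\bR^p$, and $\varphi(k)\in\bS=\{1,\dots,\sigma\}$, with $n\ge1$ and $\sigma\ge2$. The discrete states are $\cP_a=(A_a,B_a,C_a,D_a)$, and the model is the set $\cP=\{\cP_1,\dots,\cP_\sigma\}$.

For a word $w=w_1\cdots w_t$ over $\bS$, put $A_w=A_{w_t}\cdots A_{w_1}$. The Markov parameters along $w$ are
\[
h(k,l)=C_{w_k}A_{w_{k-1}}\cdots A_{w_{l+1}}B_{w_l}\quad(k>l),\qquad h(k,k)=D_{w_k},
\]
and $H(w)$ is the block lower triangular matrix that they form. Let $\cO(w)$ have the block rows $C_{w_k}A_{w_{k-1}}\cdots A_{w_1}$, and let $\cR(w)$ have the block columns $A_{w_t}\cdots A_{w_{l+1}}B_{w_l}$. Stacking the signals gives
\begin{equation}\label{io}
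y=\cO(\varphi)x(1)+H(\varphi)u.
\end{equation}
The word $w$ is \emph{observable} if $\cO(w)$ has rank $n$, and \emph{controllable} if $\cR(w)$ has rank $n$.

\begin{assumption}\label{as:min}
The model $\cP$ is reversible, that is, every $A_a$ is invertible. It is also minimal: a subspace that is invariant under all the $A_a$ is zero if it lies in every $\ker C_a$, and equals $\bR^n$ if it contains the range of every $B_a$.
\end{assumption}

\begin{assumption}\label{as:det}
The model $\cP$ is switch-detectable: if $a\ne b$, then $(C_a,D_a)\ne(C_b,D_b)$ and $(B_a,D_a)\ne(B_b,D_b)$.
\end{assumption}

\begin{assumption}\label{as:mc}
The sequence $\varphi$ is a stationary Markov chain with marginal distribution $\pi$ and transition matrix $P$, and $\pi_aP_{ab}\ge\rho>0$ for all $a,b\in\bS$.
\end{assumption}

By reversibility, a word that contains an observable (controllable) block of consecutive letters is itself observable (controllable). Since $\pi_a\ge\rho$, conditioning on the past multiplies the probability of a word by at most $1/\rho$.

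A \emph{candidate} is a switch-detectable model $\cP'$ with the same $m$ and $p$, order at most $n$, and at most $\sigma$ discrete states. It need not be minimal or reversible. Padding with zeros, we take its order to be $n$. Its matrices are marked with a prime.

\begin{problem}\label{problem}
Given $H(\varphi)$, or only one trajectory $(u,y)$ of \eqref{sls}, describe all candidates $\cP'$ and all switching sequences $\varphi'$ that reproduce the data. Find a record length $N$ beyond which this set of candidates no longer shrinks.
\end{problem}

No dwell time and no probabilistic condition is imposed on $\varphi'$, and $P$ is not assumed to be known.

\section{LTV realization along a random switching sequence}\label{sec:ltv}

\subsection{Observability and controllability of random windows}

In \cite{BTA}, the Hankel matrices have rank $n$ because of the dwell time and the minimality of each discrete state. Here randomness takes the place of both.

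\begin{lemma}\label{lem:obs}
Suppose Assumptions~\ref{as:min} and~\ref{as:mc} hold, and let $t_0=\lfloor 2n^2/\rho\rfloor$. For every integer $i\ge0$, the word $\varphi(1)\cdots\varphi(it_0)$ is unobservable with probability at most $n2^{-i}$. The same bound holds for uncontrollability. The first statement uses no hypothesis on the matrices $B_a$.
\end{lemma}

\begin{proof}
Put $X_0=\bR^n$ and
\[
X_{j+1}=\{x\in X_j:\ A_a^{-1}x\in X_j\cap\ker C_a\ \text{for all }a\}.
\]
This chain decreases strictly until it becomes constant. Its limit $X$ satisfies $A_a^{-1}X=X\subset\ker C_a$ for all $a$. Hence $X_n=0$.

Let $Z_j(w)$ be the space of initial states whose free motion along $w$ gives zero output and has all of its $|w|+1$ states in $X_j$. Then
\[
A_aZ_j(aw)=\{x\in Z_j(w):\ A_a^{-1}x\in X_j\cap\ker C_a\}.
\]
Call $w$ \emph{$j$-open} if $Z_j(w)\not\subset X_{j+1}$. Prefixing a letter never raises $\dim Z_j(w)$, and at least one letter lowers it when $w$ is $j$-open. The stationary probability of $aw$ is at least $\rho\Pr(w\mid w_1)$, and it is at least $\rho$ if $w$ is empty. The stationary mean of $\dim Z_j$ lies in $[0,n]$. Summing its decrements over the length of the word, we get
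\begin{equation}\label{open}
\sum_{t\ge0}\Pr(w_1\cdots w_t\text{ is $j$-open})\le n/\rho
\end{equation}
for every initial distribution of the chain.

Fix a subspace $K$, and put $K^j_t=K\cap Z_j(w_1\cdots w_t)$ and $K^j_{-1}=K$. For fixed $j$, let $\Delta_s=\dim K^{j+1}_{s-1}-\dim K^{j+1}_s$. This number depends only on $w_1\cdots w_s$, and $\sum_s\Delta_s\le\dim K$. As $s$ runs from $-1$ to $t$, the spaces $K^j_t\cap K^{j+1}_s$ decrease from $K^j_t$ to $K^{j+1}_t$. At step $s$ the dimension drops by at most $\Delta_s$. It does not drop unless $w_{s+1}\cdots w_t$ is $j$-open, because a motion starting in $K_t^j$ is in $Z_j(w_{s+1}\cdots w_t)$ at time $s$. The Markov property and \eqref{open} now give
\[
\sum_{t\ge0}\mathbb E\big(\dim K^j_t-\dim K^{j+1}_t\big)\le \frac n\rho\dim K .
\]
Summing over $0\le j<n$ yields $\sum_{t\ge0}\mathbb E\dim K^0_t\le (n^2/\rho)\dim K$. The terms do not increase with $t$, so $\mathbb E\dim K^0_{t_0}\le\frac12\dim K$.

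Apply this to successive blocks of length $t_0$, each time taking for $K$ the current image of the unobserved subspace. After $i$ blocks, the mean dimension of $\ker\cO$ is at most $n2^{-i}$. Transposition and time reversal preserve the assumptions and give the statement on controllability.
\end{proof}

\subsection{The graph of basis transformations}

Let $\GL$ act on quadruples from both sides by
\[
T(A,B,C,D)=(TA,TB,C,D),\qquad (A,B,C,D)T=(AT,B,CT,D).
\]
The two actions commute, and $T\cP_aT^{-1}$ is the usual similarity transform of $\cP_a$.

\begin{definition}
Let $\cP'$ be a model of order $n$. The graph $\cG(\cP,\cP')$ has vertex set $\GL$. It has an edge from $T$ to $T^+$ with input $a$ and output $b$ whenever $T^+\cP_a=\cP'_bT$, that is,
\begin{equation}\label{edge}
T^+A_a=A'_bT,\qquad T^+B_a=B'_b,\qquad C_a=C'_bT,\qquad D_a=D'_b.
\end{equation}
\end{definition}

A path from $T$ to $T^+$ with input word $w$ and output word $w'$ is a time-varying change of basis. It carries the trajectories of $\cP$ along $w$ bijectively to those of $\cP'$ along $w'$, without changing $u$ and $y$. In particular,
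\begin{equation}\label{path}
H(w)=H'(w'),\qquad \cO(w)=\cO'(w')T,\qquad T^+\cR(w)=\cR'(w').
\end{equation}
The converse is the classical uniqueness of LTV realizations \cite{Shokoohi}, in the following form.

\begin{lemma}\label{lem:path}
Let $\cP$ be reversible, and let $w=\alpha_0z\beta_0$ with $\alpha_0$ controllable and $\beta_0$ observable. If $H(w)=H'(w')$, then $\cG(\cP,\cP')$ has a path whose input is $z$ and whose output is the corresponding part of $w'$.
\end{lemma}

\begin{proof}
Cut both words at a position $k$ between the end of $\alpha_0$ and the start of $\beta_0$. Let $\cR_k,\cR'_k$ belong to the left parts and $\cO_k,\cO'_k$ to the right parts. The Hankel block $\cO_k\cR_k=\cO'_k\cR'_k$ has rank $n$. Hence there is a unique invertible $T_k$ with $\cR'_k=T_k\cR_k$ and $\cO_k=\cO'_kT_k$. Let $a$ and $b$ be the letters of $w$ and $w'$ between two consecutive cuts. From $\cR_{k+1}=[A_a\cR_k\ \ B_a]$ we get $T_{k+1}A_a=A'_bT_k$ and $T_{k+1}B_a=B'_b$. The first block row of $\cO_k$ gives $C_a=C'_bT_k$, and the diagonal of $H$ gives $D_a=D'_b$.
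\end{proof}

\section{Symmetries of the discrete state set}\label{sec:sym}

In Sections~\ref{sec:sym}--\ref{sec:markov}, Assumptions~\ref{as:min} and~\ref{as:det} are in force and $\cP'$ is a candidate.

It is convenient to traverse edges in both directions. The reverse of an edge with labels $a,b$ is given the labels $\bar a,\bar b$. Let $\bA=\bS\cup\bar\bS$, with $\bar{\bar a}=a$ and $A_{\bar a}=A_a^{-1}$. A vertex \emph{reads} a word $w$ over $\bA$ if a path with input $w$ starts there. The graph has two basic properties.

\begin{itemize}
\item[(G1)] An edge is determined by either endpoint together with either label.
\item[(G2)] Paths can be multiplied vertex by vertex. If $S$ reads $w$ with output $w'$ in $\cG(\cP,\cP)$, and $T$ reads $w'$ with output $w''$ in $\cG(\cP,\cP')$, then $TS$ reads $w$ with output $w''$. If $T_1$ and $T_2$ read $w^1$ and $w^2$ with the same output in $\cG(\cP,\cP')$, then $T_2^{-1}T_1$ reads $w^1$ with output $w^2$ in $\cG(\cP,\cP)$.
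\end{itemize}

For (G1), suppose $T$ is given in \eqref{edge}. The last two equations and switch detectability show that each label determines the other. If $T^+$ is given, use the second and fourth equations instead. The first equation then gives the other endpoint, since it forces $A'_b$ to be invertible. Property (G2) follows directly from $T^+\cP_a=\cP'_bT$.

By (G1), the endpoint $T\cdot w$ of the path from $T$ with input $w$ is unique when it exists. For fixed $T$, the map from inputs to outputs is injective. In $\cG(\cP,\cP)$, the vertex $I_n$ reads every word with output equal to the input. Thus (G2) also shows that if $T$ reads $w$ with output $w'$ in that graph, then $T^{-1}$ reads $w'$ with output $w$.

For $a\in\bS$ and a word $v$ over $\bA$, attach the \emph{row block} $C_aA_v$ to the word $va$, and the \emph{column block} $A_v^{-1}B_a$ to the word $v\bar a$. A word over $\bA$ is called observable if the row blocks of its prefixes together have rank $n$. For words over $\bS$ this is the earlier definition.

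\begin{lemma}\label{lem:count}
Let $V$ be a finite prefix-closed set of words over $\bA$ whose row blocks, or whose column blocks, together have rank $n$. Then at most $\sigma^{2n}$ vertices of $\cG(\cP,\cP')$ read every word in $V$. The bound is $\sigma^n$ if the letters used are all unbarred or all barred.
\end{lemma}

\begin{proof}
If $T$ reads $va$ with output $v'b$, or $v\bar a$ with output $v'\bar b$, then \eqref{edge} gives $D_a=D'_b$ and, respectively,
\begin{equation}\label{blocks}
C_aA_vT^{-1}=C'_bA'_{v'}\qquad\text{or}\qquad TA_v^{-1}B_a=(A'_{v'})^{-1}B'_b .
\end{equation}
List the nonempty words of $V$ by increasing length. Call a word \emph{fresh} if its block enlarges the span of the earlier blocks of the same kind. There are at most $n$ fresh words of each kind.

For a word that is not fresh, the left side of \eqref{blocks} is determined by the outputs of the earlier words, and so is $v'$. Hence $C'_b$ or $B'_b$ is determined, and switch detectability determines $b$. All outputs are therefore fixed by one choice among at most $\sigma$ letters at each fresh word. By the rank hypothesis and \eqref{blocks}, the outputs determine $T$.
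\end{proof}

Let $W_k$ be the set of vertices of $\cG(\cP,\cP)$ that read every word in $\bA^k$. Then $\GL=W_0\supset W_1\supset\cdots$, and
\begin{equation}\label{Wk}
W_{k+1}=\{T:\ T\cdot a\text{ exists and lies in }W_k\text{ for all }a\in\bA\}.
\end{equation}
For $T\in W_k$, the map from inputs to outputs is an injection of $\bA^k$ into itself, hence a bijection. By (G2), $W_k$ is therefore a \emph{group}.

By minimality, the row blocks of the words over $\bS$ of length at most $n$ have rank $n$. Lemma~\ref{lem:count} gives $|W_n|\le\sigma^n$. A proper subgroup of a finite group has at most half as many elements, and by \eqref{Wk} the chain is constant as soon as two consecutive terms agree. It is thus constant from
\[
k_*=n+\lfloor n\log_2\sigma\rfloor
\]
on. We call $\Gamma=W_{k_*}$ the \emph{symmetry group} of $\cP$. Its elements read every word, and all their paths stay in $\Gamma$. It also has a description that does not mention the graph.

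\begin{theorem}\label{thm:gamma}
Under Assumptions~\ref{as:min} and~\ref{as:det}, $\Gamma$ is the largest subgroup of $\GL$ that satisfies $\Gamma\cP=\cP\Gamma$, and $|\Gamma|\le\sigma^n$. If the pairs $(|\det A_a|,D_a)$, $a\in\bS$, are distinct, then $\Gamma=\{I_n\}$.
\end{theorem}

\begin{proof}
Reading $\bar a$ from $T^+\in\Gamma$ shows that $T^+\cP_a\in\cP\Gamma$. Every $b\in\bS$ is the output of an edge leaving $T\in\Gamma$, so $\cP_bT\in\Gamma\cP$. Conversely, let a subgroup $K$ satisfy $K\cP=\cP K$, and let $T\in K$. The relations $\cP_aT^{-1}\in K\cP$ and $T\cP_a\in\cP K$ say that $T\cdot a$ and $T\cdot\bar a$ exist and lie in $K$. Hence $K\subset\Gamma$. The bound on $|\Gamma|$ follows from $\Gamma\subset W_n$.

Elements of a finite subgroup of $\GL$ have determinant $\pm1$. Under the last hypothesis, \eqref{edge} therefore forces $a=b$ on every edge in $\Gamma$. Then $\cO(w)=\cO(w)T$ for all $w$ and all $T\in\Gamma$, so $T=I_n$.
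\end{proof}

\begin{definition}
A candidate $\cP'$ is $\Gamma$-similar to $\cP$ if it has $\sigma$ discrete states and, after renumbering them, there are $T\in\GL$ and $S_1,\dots,S_\sigma\in\Gamma$ with
\begin{equation}\label{gsim}
\cP'_a=(TS_aA_aT^{-1},\ TS_aB_a,\ C_aT^{-1},\ D_a),\qquad a\in\bS .
\end{equation}
\end{definition}

\section{Lifetime of a false basis transformation}\label{sec:life}

Let $q_t(T)$ be the fraction of the words in $\bA^t$ that the vertex $T$ reads. The \emph{lifetime} of $T$ is
\[
g(T)=\sum_{t\ge0}q_t(T).
\]
It is the expected time at which a walk from $T$, driven by independent uniform letters of $\bA$, first meets a letter that it cannot read. We then say that the walk dies. This walk is an auxiliary device and is unrelated to the law of $\varphi$. Put $\lambda=\log_2(2n\sigma)$.

\subsection{The true model}

\begin{theorem}\label{thm:life}
Under Assumptions~\ref{as:min} and~\ref{as:det}, every vertex $T\notin\Gamma$ of $\cG(\cP,\cP)$ satisfies
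\[
g(T)\le\tau:=15\,\sigma^2n^3\lambda^2 .
\]
\end{theorem}

\begin{proof}
Fix $k<k_*$. We bound the time that a walk from a vertex of $W_k\setminus W_{k+1}$ needs to leave $W_k$ or die. For a word $w$ over $\bA$, let $\cB(w)$ be the set of vertices that read $w$ along a path lying entirely in $W_k$. If $w$ is observable, then $1\le|\cB(w)|\le\sigma^{2n}$, by Lemma~\ref{lem:count} and because $I_n\in\cB(w)$. Call $w$ \emph{unsettled} if it is observable and at least half of $\cB(w)$ lies outside $W_{k+1}$. Write $w^{(t)}$ for a uniform word in $\bA^t$.

\emph{Step 1: unobservable words are rare.} Apply Lemma~\ref{lem:obs} to the $2\sigma$ pairs $(A_a,C_a)$ and $(A_a^{-1},0)$, with $\rho=(2\sigma)^{-2}$. This gives
\begin{equation}\label{s1}
\sum_{t\ge0}\Pr(w^{(t)}\text{ is unobservable})\le 8\sigma^2n^2\sum_{i\ge0}\min\{1,n2^{-i}\}\le8\sigma^2n^2(\log_2n+3).
\end{equation}

\emph{Step 2: unsettled words are rare.} The map $S\mapsto S\cdot a$ is a bijection from $\cB(aw)$ onto the set of those $S^+\in\cB(w)$ for which $S^+\cdot\bar a$ exists and lies in $W_k$. By \eqref{Wk}, each element of $\cB(w)\setminus W_{k+1}$ is missed for at least one of the $2\sigma$ letters $a$. For unsettled $w$, it follows that
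\[
\frac1{2\sigma}\sum_{a\in\bA}|\cB(aw)|\le\Big(1-\frac1{4\sigma}\Big)|\cB(w)|.
\]
Let $\Phi(w)=\ln|\cB(w)|$ for observable $w$, and $\Phi(w)=2n\ln\sigma$ otherwise. Since $aw$ is observable whenever $w$ is, we always have $0\le\Phi(aw)\le\Phi(w)\le2n\ln\sigma$. By Jensen's inequality, the average of $\Phi(aw)$ over $a$ is at most $\Phi(w)-1/(4\sigma)$ when $w$ is unsettled. Summing the decrements of $\mathbb E\,\Phi(w^{(t)})$ gives
\begin{equation}\label{s2}
\sum_{t\ge0}\Pr(w^{(t)}\text{ is unsettled})\le8\sigma n\ln\sigma .
\end{equation}

\emph{Step 3: from most vertices to every vertex.} Step~2 concerns the majority of $\cB(w)$. The group structure turns it into a statement about a single vertex. Fix $T\in W_k\setminus W_{k+1}$. Suppose that $w$ is observable and $T\in\cB(w)$, and let $w'$ be the output. By \eqref{blocks}, $w'$ is observable. Since $W_k$ is a group, (G2) gives
\[
\cB(w)=\cB(w')\,T .
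\]
The cosets $W_{k+1}$ and $W_{k+1}T$ are disjoint. Hence $\cB(w)\cap W_{k+1}$ and $(\cB(w')\cap W_{k+1})T$ are disjoint subsets of $\cB(w)$, and they cannot both contain more than half of it. So at least one of $w$ and $w'$ is unsettled. The map $w\mapsto w'$ is injective and $w^{(t)}$ is uniform. Therefore
\[
\Pr\big(T\in\cB(w^{(t)})\big)\le\Pr(w^{(t)}\text{ is unobservable})+2\Pr(w^{(t)}\text{ is unsettled}).
\]
The sum of the left side over $t\ge0$ is the expected time at which the walk from $T$ leaves $W_k$ or dies. By \eqref{s1} and \eqref{s2}, it is at most
\[
8\sigma^2n^2(\log_2n+3)+16\sigma n\ln\sigma\le15\sigma^2n^2\lambda .
\]

\emph{Step 4: descent.} Every vertex outside $\Gamma$ lies in $W_k\setminus W_{k+1}$ for exactly one $k<k_*$. When the walk leaves $W_k$ alive, this index has decreased, and $W_0$ cannot be left alive. By the strong Markov property, the lifetime is at most $k_*\le n\lambda$ times the bound of Step~3.
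\end{proof}

\subsection{Arbitrary candidates}

Let $\cE=\cE(\cP')$ be the set of vertices of $\cG(\cP,\cP')$ that read every word over $\bA$. No edge joins $\cE$ to its complement, and $\cE(\cP)=\Gamma$.

\begin{theorem}\label{thm:cand}
Suppose Assumptions~\ref{as:min} and~\ref{as:det} hold, and let $\cP'$ be a candidate.
\begin{enumerate}
\item[(a)] Every vertex $T\notin\cE$ satisfies $g(T)\le\tau':=20\sigma\tau$.
\item[(b)] The set $\cE$ is nonempty if and only if $\cP'$ is $\Gamma$-similar to $\cP$. In that case it is a coset $T\Gamma$, and each of its vertices maps input words bijectively to output words.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $t=\lfloor3\tau\rfloor$. By Theorem~\ref{thm:life}, every vertex $S\notin\Gamma$ of $\cG(\cP,\cP)$ has $q_t(S)\le\tau/(t+1)<1/3$. Suppose two vertices $T_1,T_2$ of $\cG(\cP,\cP')$ both have $q_t\ge2/3$. There are at most $(2\sigma)^t$ output words of length $t$, so the two vertices have at least $(2\sigma)^t/3$ outputs in common. By (G1) and (G2), $q_t(T_2^{-1}T_1)\ge1/3$. Thus
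\begin{equation}\label{heavy}
q_t(T_1)\ge2/3\ \text{ and }\ q_t(T_2)\ge2/3\quad\Longrightarrow\quad T_1\in T_2\Gamma .
\end{equation}

Now suppose that $q_{t+1}(T)\ge1-1/(6\sigma)$. For every $a\in\bA$, the vertex $T\cdot a$ then exists and has $q_t\ge2/3$. By \eqref{heavy} it lies in $T\Gamma$. By (G2), every vertex of $T\Gamma$ reads every letter and moves to a vertex of $T\Gamma$. Hence $T\Gamma\subset\cE$.

Consequently, a walk outside $\cE$ dies within any $t+1$ steps with probability at least $1/(6\sigma)$. Its lifetime is at most $6\sigma(3\tau+1)\le\tau'$, which proves (a). The same argument and \eqref{heavy} show that $\cE=T\Gamma$ for every $T\in\cE$.

Let $T\in\cE$. Reading $a\in\bS$ from $T$ gives $TS_a\cP_a=\cP'_bT$ with $S_a\in\Gamma$. The map $a\mapsto b$ is injective, so $\cP'$ has $\sigma$ discrete states and \eqref{gsim} holds. The injective maps from input words to output words are then bijective.

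Conversely, assume \eqref{gsim}. An edge in $\Gamma$ from $S$ to $S^+$ with labels $a,b\in\bS$ gives an edge of $\cG(\cP,\cP')$ from $TS$ to $TS_bS^+$ with input $a$. Each $a\in\bS$ thus maps the finite set $T\Gamma$ into itself. By (G1) this map is injective, hence bijective. So the barred letters can be read within $T\Gamma$ as well, and $T\Gamma\subset\cE$.
\end{proof}

\section{Decisive windows under Markov switching}\label{sec:markov}

We now return to the true switching law. Put $\gamma=\rho\sigma/(4\tau')$.

\begin{lemma}\label{lem:gap}
Suppose Assumptions~\ref{as:min}--\ref{as:mc} hold, and let $v=\varphi(1)\cdots\varphi(t)$. For every candidate and all vertices $T,T^+\notin\cE$,
\[
\Pr(T\cdot v=T^+)\le2e^{-\gamma t}.
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the complement of $\cE$. On $\ell^2(\Omega)$ define $(U_af)(S)=f(S\cdot a)$, with the value $0$ if $S\cdot a$ does not exist. By (G1), $U_a$ is a contraction and $U_a^*=U_{\bar a}$. The operator $M=(2\sigma)^{-1}\sum_{a\in\bA}U_a$ has a symmetric nonnegative matrix, and
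\[
Mg=g-1\le(1-1/\tau')g
\]
holds pointwise. The Schur test gives $\|M\|\le1-1/\tau'$.

Consider tuples $f=(f_a)_{a\in\bS}$ of elements of $\ell^2(\Omega)$, with the norm $\|f\|_\pi^2=\sum_a\pi_a\|f_a\|^2$. Define $(Qf)_a=U_a\sum_bP_{ab}f_b$. For real $f$, put $f_0=\sigma^{-1}\sum_af_a$ and
\[
F=\sum_a\|f_a\|^2,\qquad V=\sum_a\|f_a-f_0\|^2,\qquad E=\sum_a\langle f_0,f_0-U_af_0\rangle,
\]
where the sums run over $\bS$. Then $F=V+\sigma\|f_0\|^2$. The bound on $M$ gives $E\ge\sigma\|f_0\|^2/\tau'$, and contractivity gives $\sum_a\|f_0-U_af_0\|^2\le2E$. Hence
\[
F-\sum_a\langle f_a,U_af_0\rangle=V+E+\sum_a\langle f_a-f_0,f_0-U_af_0\rangle\ge V+E-\sqrt{2VE}\ge\frac{V+E}4\ge\frac F{4\tau'} .
\]
By stationarity,
\[
\|f\|_\pi^2-\langle f,Qf\rangle_\pi=\sum_{a,b}\pi_aP_{ab}\Big(\tfrac12\|f_a\|^2+\tfrac12\|f_b\|^2-\langle f_a,U_af_b\rangle\Big).
\]
Every bracket is nonnegative. Replacing $\pi_aP_{ab}$ by $\rho$, we see that the right side is at least
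\[
\rho\sigma\Big(F-\sum_a\langle f_a,U_af_0\rangle\Big)\ge\gamma F\ge\gamma\|f\|_\pi^2 .
\]

The matrix of $Q$ is nonnegative, so $|\langle f,Qf\rangle_\pi|\le\langle|f|,Q|f|\rangle_\pi$ for complex $f$. Thus the numerical radius $r(Q)=\sup_{\|f\|_\pi=1}|\langle f,Qf\rangle_\pi|$ is at most $1-\gamma$. Every bounded operator on a complex Hilbert space satisfies $\|Q\|\le2r(Q)$ and Berger's power inequality $r(Q^t)\le r(Q)^t$ \cite{Pearcy}. Hence $\|Q^t\|\le2e^{-\gamma t}$.

The probability in question equals $\langle e_T,Q^te_{T^+}\rangle_\pi$, where $e_T$ is the unit vector all of whose components are the indicator function of $T$.
\end{proof}

Define the lengths
\begin{equation}\label{L}
L_0=t_0\lceil\log_2(16n/\rho)\rceil,\qquad L_1=\big\lceil\gamma^{-1}\ln(8\sigma^{2n}\rho^{-3})\big\rceil,\qquad L=4L_0+L_1 .
\end{equation}
Split a word in $\bS^L$ as $\alpha_0\,\alpha\,v\,\beta\,\beta_0$, where $v$ has length $L_1$ and the other four parts have length $L_0$. The word is \emph{decisive} for $\cP'$ if $\alpha_0$ and $\alpha$ are controllable, $\beta$ and $\beta_0$ are observable, and every path of $\cG(\cP,\cP')$ with input $\alpha v\beta$ lies in $\cE$. By Lemma~\ref{lem:path}, a candidate with $\cE=\emptyset$ cannot reproduce the Markov parameters of a word that is decisive for it.

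\begin{lemma}\label{lem:dec}
Suppose Assumptions~\ref{as:min}--\ref{as:mc} hold, and fix a candidate. Conditionally on the past, a window of $\varphi$ of length $L$ is decisive for it with probability at least $1/2$.
\end{lemma}

\begin{proof}
It suffices to bound the stationary probability of failure by $\rho/2$. By Lemma~\ref{lem:obs}, the four rank conditions fail with total probability at most $\rho/4$.

Fix a controllable $\alpha$ and an observable $\beta$, and consider a path with input $\alpha v\beta$. The vertex at the start of $v$ reads the barred reversal of $\alpha$, and the column blocks of the prefixes of that word form $\cR(\alpha)$. The vertex at the end of $v$ reads $\beta$. By Lemma~\ref{lem:count}, each of these two vertices lies in a set of size at most $\sigma^n$ that does not depend on $v$. Moreover, $\Pr(\alpha v\beta)\le\rho^{-2}\Pr(\alpha)\Pr(v)\Pr(\beta)$. By Lemma~\ref{lem:gap}, the probability that the rank conditions hold and a path outside $\cE$ exists is at most $2\rho^{-2}\sigma^{2n}e^{-\gamma L_1}\le\rho/4$.
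\end{proof}

For the true model, one decisive window determines the whole switching sequence up to $\Gamma$.

\begin{lemma}\label{lem:decode}
Suppose Assumptions~\ref{as:min} and~\ref{as:det} hold, and let the word $w$ contain a window that is decisive for $\cP$ itself. If $H(\psi)=H(w)$, then $\psi$ is the output of a path in $\Gamma$ with input $w$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:path} and decisiveness, a path in $\Gamma$ has input $\alpha v\beta$ and has the corresponding part $z$ of $\psi$ as its output. By \eqref{path}, $z$ is controllable and observable. Extend the path in both directions so that its input is $w$, and call the output $\psi^*$. Then $H(\psi^*)=H(\psi)$, and the two words agree on $z$.

Suppose their first difference to the right of $z$ is at position $k$. Let $\cR$ be the controllability matrix of their common part from the start of $z$ to position $k-1$. It has rank $n$. Block row $k$ of $H$ gives $C_{\psi_k}\cR=C_{\psi^*_k}\cR$ and $D_{\psi_k}=D_{\psi^*_k}$, which contradicts Assumption~\ref{as:det}. A difference to the left of $z$ is excluded in the same way, using a block column and the pairs $(B_a,D_a)$.
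\end{proof}

\section{From one record to MIMO-SLS models}\label{sec:main}

We now combine the preceding sections. A candidate has at most $d=\sigma(n+m)(n+p)$ entries. For $0<\varepsilon<1$, set
\begin{equation}\label{N0}
J=\big\lceil32\,dL\ln\sigma+8\ln(1/\varepsilon)\big\rceil,\qquad N_0=JL .
\end{equation}
Since $\sigma\le1/\rho$, \eqref{L} gives $L=O(\rho^{-1}\sigma^2n^4\ln^3(2n/\rho))$. Hence, with an absolute constant $c$,
\begin{equation}\label{poly}
N_0\le c\,\rho^{-2}\sigma^5n^8(n+m)(n+p)\ln^7(2n/\rho)\,\ln(2/\varepsilon).
\end{equation}
We have not tried to optimize the exponents.

\subsection{Realization from Markov parameters}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:min}--\ref{as:mc} hold and $N\ge N_0$. With probability at least $1-\varepsilon$, the following statements hold for all candidates $\cP'$ simultaneously.
\begin{enumerate}
\item[(a)] There is a sequence $\varphi'$ with $H'(\varphi')=H(\varphi)$ if and only if $\cP'$ is $\Gamma$-similar to $\cP$.
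\item[(b)] In that case there are exactly $|\Gamma|$ such sequences, namely the outputs of the paths in $\cE$ with input $\varphi$. Moreover, $\cP$ and $\cP'$ generate the same set of Markov parameter matrices for every record length.
\end{enumerate}
In particular, if $\Gamma=\{I_n\}$, then among candidates the Markov parameters determine $\varphi$ on all of $[1\;\;N]$ up to renumbering, and the discrete states up to one common similarity transformation.
\end{theorem}

\begin{proof}
For a fixed number of discrete states, the functions $\|H(w)-H'(w')\|_F^2$, with $w$ and $w'$ of length $L$, are at most $\sigma^{2L}$ polynomials of degree at most $2L$ in the entries of $\cP'$. Say that two models are of the same \emph{type} if they have equally many discrete states and the same polynomials vanish at both. A family of $s$ polynomials of degree at most $\Delta$ in $d$ variables has at most $\binom{s\Delta+d}{d}\le(s\Delta+1)^d$ zero patterns \cite{RBG}. Hence there are at most $\sigma\cdot\sigma^{3Ld}$ types.

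From each type that contains a candidate with $\cE=\emptyset$, choose one such candidate. Add $\cP$ to this list, which then has at most $\sigma^{4Ld}$ members. Divide $[1\;\;N_0]$ into $J$ windows of length $L$. By Lemma~\ref{lem:dec}, the number of windows decisive for a given member stochastically dominates a binomial variable with parameters $J$ and $1/2$. By Hoeffding's inequality, this number is at most $J/4$ with probability at most $e^{-J/8}$. Note that $J/4>d+n$.

Models of the same type reproduce the same windows. Therefore, with probability at least $1-\varepsilon$, both of the following hold.
\begin{itemize}
\item[(E1)] For every candidate with $\cE=\emptyset$, there are more than $d+n$ windows whose Markov parameters it does not reproduce along any word.
\item[(E2)] More than $d+n$ windows are decisive for $\cP$.
\end{itemize}

Part (a) follows from (E1), Theorem~\ref{thm:cand}(b), and \eqref{path}. So does the last sentence of (b).

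Now let $H'(\varphi')=H(\varphi)$. By Theorem~\ref{thm:cand}(b), some path in $\cE$ has output $\varphi'$. Its input $\psi$ satisfies $H(\psi)=H(\varphi)$. By (E2) and Lemma~\ref{lem:decode}, a path in $\Gamma$ has input $\varphi$ and output $\psi$. The product of the two paths lies in $\cE$ and has input $\varphi$ and output $\varphi'$. Conversely, each of the $|\Gamma|$ vertices of $\cE$ reads $\varphi$ and yields a matching sequence. These sequences are distinct by \eqref{path}, because $\varphi$ is observable.
\end{proof}

\subsection{Realization from input-output data}

A trajectory contains far fewer numbers than $H(\varphi)$. It is nevertheless enough, and the record need not be longer.

\begin{theorem}\label{thm:io}
Suppose Assumptions~\ref{as:min}--\ref{as:mc} hold and $N\ge N_0$. Let $x(1)$ be fixed, and let $u$ be independent of $\varphi$ and have a density on $\bR^{mN}$. With probability at least $1-\varepsilon$, the following holds. Whenever a candidate $\cP'$ produces $y$ from $u$ for some $\varphi'$ and some $x'(1)$, it is $\Gamma$-similar to $\cP$, and on $[N_0\;\;N]$ the sequence $\varphi'$ is the output of a path in $\cE$ with input $\varphi$. If $x(1)=0$ and $x'(1)=0$, the last statement holds on $[1\;\;N]$.
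\end{theorem}

\begin{proof}
Fix $\varphi$, $\varphi'$, and the number of discrete states of $\cP'$. The parameter $\theta=(\cP',x'(1))$ has at most $d+n$ entries. Consider the semialgebraic set of pairs $(\theta,u)$ for which the two outputs agree and $H(\varphi)-H'(\varphi')$ has rank greater than $d+n$. By \eqref{io}, its fibre over each $\theta$ is empty or is an affine space of dimension less than $mN-d-n$. The set therefore has dimension less than $mN$, and so does its projection to the inputs \cite{BCR}. This projection is a null set. There are finitely many choices of $\varphi$ and $\varphi'$. Hence, almost surely, every model that produces $y$ from $u$ satisfies
\[
\operatorname{rank}\big(H(\varphi)-H'(\varphi')\big)\le d+n .
\]
The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. So every such model reproduces the Markov parameters of all but at most $d+n$ of the $J$ windows. On the event (E1), a candidate that produces $y$ from $u$ is thus $\Gamma$-similar to $\cP$.

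Take a path in $\cE$ with output $\varphi'$, and let $\psi$ be its input. It carries the trajectory of $\cP'$ to a trajectory of $\cP$ along $\psi$ with the same $u$ and $y$. Apply the rank bound to this trajectory. By (E2), the Markov parameters along $\varphi$ and $\psi$ agree on a window $\alpha_0\alpha v\beta\beta_0$ of $\varphi$ that is decisive for $\cP$. So a path in $\Gamma$ has input $\alpha v\beta$ and has the corresponding part of $\psi$ as its output. Extend it in both directions so that its output is $\psi$, and call its input $\chi$. We obtain a trajectory of $\cP$ along $\chi$ with the same $u$ and $y$, and $\chi$ agrees with $\varphi$ on $\alpha v\beta$. Since $\beta$ is observable, the state of this trajectory equals the true state at the start of $\beta$.

Suppose $\chi$ and $\varphi$ first differ after $\beta$ at time $k$, with letters $b\ne a$. The states still agree at that time, so
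\[
(C_a-C_b)x(k)+(D_a-D_b)u(k)=0 .
\]
Since $\alpha$ is controllable, $(x(k),u(k))$ is a surjective affine function of $u$ for the given $\varphi$. By Assumption~\ref{as:det}, the last equation has probability zero for each of the finitely many choices of $k,a,b$. Hence $\chi=\varphi$ on $[N_0\;\;N]$ almost surely. The product of the two paths lies in $\cE$ and has input $\chi$ and output $\varphi'$, as required.

If both systems start at rest, then $H(\psi)u=H(\varphi)u$. There are finitely many words $\psi$, so almost surely this implies $H(\psi)=H(\varphi)$, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Competing models that are not switch-detectable}

In one natural case, the competing models need no restriction other than their size. Put
\[
\eta=1/(20\sigma),\qquad L_2=L\lceil\log_2(20\sigma)\rceil,\qquad L'=20\sigma(4L_2+1),
\]
and let $N_0'$ be given by \eqref{N0} with $L'$ in place of $L$.

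\begin{theorem}\label{thm:unif}
Suppose Assumptions~\ref{as:min} and~\ref{as:det} hold, $\Gamma=\{I_n\}$, the letters of $\varphi$ are independent and uniform, and $N\ge N'_0$ with $\rho=\sigma^{-2}$. With probability at least $1-\varepsilon$, every model of order at most $n$ with at most $\sigma$ discrete states that reproduces $H(\varphi)$ has the form $T\cP T^{-1}$. The same holds for a trajectory as in Theorem~\ref{thm:io}.
\end{theorem}

\begin{proof}
Call a word in $\bS^{L_2}$ \emph{good} if it contains a window that is decisive for $\cP$. By Lemma~\ref{lem:dec}, a uniform word is good with probability at least $1-\eta$. A good word is controllable and observable, and by Lemma~\ref{lem:decode} it is determined by its Markov parameters.

Let $\cP'$ be any model of the stated size. Let $q^+(T)$ be the fraction of words in $\bS^{L_2}$ that are good and are the input of a path starting at $T$. Define $q^-(T)$ in the same way for paths ending at $T$. By \eqref{path}, the output of such a path determines its input and both of its endpoints. There are at most $\sigma^{L_2}$ outputs, so $\sum_Tq^\pm(T)\le1$.

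Suppose $\cP'$ reproduces the Markov parameters of a uniform word of length $4L_2+1$ with probability at least $1-\eta$. The same then holds for length $4L_2$. Applying Lemma~\ref{lem:path} to four consecutive blocks of length $L_2$ gives
\[
\sum_Tq^-(T)q^+(T)\ge1-5\eta .
\]
Hence some $T_*$ has $q^+(T_*)\ge1-5\eta$. All other vertices have $q^+\le5\eta$, and so $q^-(T_*)\ge1-10\eta$.

Now insert a fixed letter $a$ between the second and third blocks. The same argument shows that the sum of $q^-(T)q^+(T^+)$, over the pairs joined by an edge with input $a$, is at least $1-(\sigma+4)\eta>15\eta$. The pairs other than $(T_*,T_*)$ contribute at most $15\eta$. So $T_*$ has a loop with input $a$, that is, $T_*\cP_aT_*^{-1}\in\cP'$. This holds for every $a$, and therefore $\cP'=T_*\cP T_*^{-1}$.

Any other model thus fails to reproduce a window of length $L'$ with probability at least $1-(1-\eta)^{20\sigma}\ge1/2$. The count of types in the proof of Theorem~\ref{thm:main} and the rank bound in the proof of Theorem~\ref{thm:io} do not use switch detectability of $\cP'$. Applied with $L'$ in place of $L$, they finish the proof.
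\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}[The symmetry group can be nontrivial]
Let $K$ be a finite subgroup of $\GL$, and let $\kappa$ be any bijection of $K$ onto itself. For a generic quadruple $\cP_0$, the model $\{\kappa(S)\cP_0S:\ S\in K\}$ satisfies Assumptions~\ref{as:min} and~\ref{as:det}. Multiplying it by $K$ on either side gives $K\cP_0K$. Hence $\Gamma\supset K$, and all choices of $\kappa$ give $\Gamma$-similar models.

For $n=1$ and $K=\{\pm1\}$, two such models are
\[
\{(\tfrac12,s,s,0):\ s=\pm1\}\qquad\text{and}\qquad\{(-\tfrac12,-s,s,0):\ s=\pm1\}.
\]
The first along the signs $s_k$ and the second along the signs $(-1)^ks_k$ both give $h(k,l)=2^{l+1-k}s_ks_l$ for $k>l$. Even the sign of the poles is undetermined.
\end{example}

\begin{example}[Reversibility cannot be dropped]
Let $\sigma=2$, let $A_1$ be the nilpotent shift with $A_1e_j=e_{j+1}$ for $j<n$, and let $A_2=0$. Put $B_a=e_1$, $C_a=\theta e_n^T$ with $\theta\ne0$, and $D_a=a$. This model is minimal and switch-detectable. Its Markov parameters do not depend on $\theta$ until the letter $1$ has occurred $n-1$ times in a row. Under uniform switching, a record of length $N$ contains such a run with probability at most $N2^{1-n}$.
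\end{example}

Switch detectability of the true model is needed to recover all of $\varphi$. If two discrete states share $(C,D)$, they cannot be told apart at time $N$. If they share $(B,D)$, they cannot be told apart at time $1$. The last example shows that, for non-uniform switching, the condition is also needed for the competing models.

\begin{example}[A smaller false model can fit an exponentially long record]
Let $Z$ be the cyclic shift with $Ze_j=e_{j-1}$, indices taken modulo $n$. Let $\cP$ consist of one idle discrete state $(I_n,0,0,0)$ and five active ones,
\[
(Z,\ 2^{-i}Ze_1,\ 2^ie_1^T,\ 0),\qquad i=1,\dots,5 .
\]
Assumptions~\ref{as:min} and~\ref{as:det} hold. An element of $\Gamma$ permutes the rows $2^ie_1^T$, so it fixes each of them. All edges in $\Gamma$ thus have equal labels, and $\Gamma=\{I_n\}$.

Let $\Lambda=\operatorname{diag}(2,1,\dots,1)$. Let $\cP'$ consist of $(Z,Ze_1,e_1^T,0)$ and the four quadruples $(X,0,0,0)$ with $X\in\{I_n,Z,\Lambda,\Lambda^{-1}\}$. It has five discrete states instead of six, and it is not switch-detectable.

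In $\cG(\cP,\cP')$, the vertex $\operatorname{diag}(2^{i_1},\dots,2^{i_n})$ reads the active letters $i_1,\dots,i_n$ in turn, while its diagonal is shifted cyclically. An idle letter takes $T$ to $XT$ for any of the four matrices $X$. So $5n$ idle letters can take any such diagonal vertex to any other: use $n$ rounds, each with four factors from $\{I_n,\Lambda,\Lambda^{-1}\}$ followed by one factor $Z$.

Let the letters be independent, with probability $1/(50n)$ for each active letter, so that $\rho=(50n)^{-2}$. The idle runs that follow the active letters are independent, and each has length at least $5n$ with probability at least $1/2$. During each such long run, the path prepares for the next $n$ active letters. It can fail only if $n$ consecutive runs are short. Hence $\cP'$ reproduces $H(\varphi)$ with probability at least $1-N2^{-n}$. By Theorem~\ref{thm:unif}, it does not reproduce all records of $\cP$.
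\end{example}

\section{Conclusions}\label{sec:concl}

This paper studied the realization of a minimal, reversible, switch-detectable SLS from one noiseless record with unknown switching and no dwell time. When the switching is a stationary Markov chain with positive transition probabilities, a record of the polynomial length \eqref{poly} leaves, with high probability, exactly the $\Gamma$-similar models among the switch-detectable models of no larger size. This holds both for Markov parameters and for a single trajectory whose input is independent of the switching and has a density. The proof rests on the fact that the changes of basis compatible with all words of a given length form a group.

The results say what the data determine. Unlike the algorithm of \cite{BTA}, they do not provide an efficient way to compute the model, and they do not treat noise. It remains open whether the model can be found in polynomial time for every system in this class, which conditioning hypotheses give robust versions of the theorems, and what the best exponents in \eqref{poly} are.

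\end{document}
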